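# The Loss Surface of a Single-Hidden-Layer Sigmoid Network with Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear network with exactly as many hidden units as its target is generally expected to have bad local minima. We show that they can be entirely absent when the output is as wide as the hidden layer. We study networks with $n$ inputs, $n$ hidden units and $n$ outputs, a sigmoidal activation such as tanh or erf, Gaussian data, and a teacher with orthogonal weights. Both layers of the student are unconstrained, and the objective is the population squared loss with weight decay. For a range of weight-decay coefficients that does not depend on $n$, we prove that every local minimum is global and that every other critical point is a strict saddle. Each minimizer reproduces all of the teacher's neurons exactly, up to order, sign and a common scale. As a consequence, perturbed gradient descent from any starting point, followed by gradient descent without weight decay, recovers the teacher in polynomially many steps. The same mechanism gives weakly nonlinear orthogonal networks of any depth with no spurious local minima.

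## 1 Introduction

Gradient methods routinely succeed on the non-convex losses of neural networks. The simplest possible explanation would be that these losses have no bad local minima. This is true for linear networks [2, 3] and for certain networks with quadratic activations [4].

For the activations used in practice, much of the evidence points the other way. Small nonlinearities already create bad minima on finite data sets [5]. A ReLU student has spurious minima even with Gaussian data and an orthonormal teacher of its own width [6]. Guarantees for many neurons have therefore relied on a specially designed objective [7], on initialization by tensor decomposition [8], or on spare neurons, a small initialization and a width far below the input dimension [9]. Recent results excluding spurious minima of the squared loss cover two ReLU neurons [10], or planar features with a skip connection [11].

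These teacher–student results concern a single output. Pennington and Worah [1] instead studied a square network, whose input, hidden and output layers all have width $n$, and computed the limiting spectrum of its Fisher information matrix. For a linear activation, half of the eigenvalues vanish, because the hidden layer can be transformed by any invertible matrix. A nonlinearity lifts this degeneracy. Their aim was to understand when first-order methods work, but the Fisher describes the loss only near a solution. The corresponding global question is whether the nonlinearity leads the student across the whole degenerate manifold to the teacher, or traps it on the way.

We answer this question for orthogonal teachers. With suitable weight decay, the square sigmoid network has no spurious local minima at any width, and gradient descent learns it in polynomial time with no spare neuron and no special initialization. We know of no earlier theorem of this kind for tanh or erf units at arbitrary width.

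The mechanism has two parts. Weight decay reduces the symmetry of the linear network from $GL(n)$ to $O(n)$, as observed for linear autoencoders in [12]. The nonlinearity then induces a potential on $O(n)$ whose leading term is the sum of the fourth powers of the entries. A link of this type is familiar from nonlinear PCA [13]. The fourth-power objective was studied by Zhai et al. [14], and Jin [15] proved that its only local maxima are the signed permutations.

These facts do not suffice. On the plateau where no neuron has specialized, the available negative curvature is as small as $1/n$, whereas our perturbation parameter is independent of $n$. There are also very shallow saddles at which every neuron has almost specialized. Our main technical contribution is to show that, in both regions, all corrections to the potential are small relative to the curvature itself.

## 2 Preliminaries

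### 2.1 Notation and problem statement

We call $\sigma:\mathbb R\to\mathbb R$ a *sigmoid* if it is odd and smooth with bounded derivatives of every positive order, if $\sigma'>0$, $\sigma'(0)=1$ and $\sigma'''(0)<0$, and if $t\sigma'(t)/\sigma(t)$ is strictly decreasing for $t>0$. Examples are $\tanh$, $\arctan$, and the error function, normalized as $\int_0^te^{-u^2/2}du$.

Let $x\sim\mathcal N(0,I_n)$ and $z\sim\mathcal N(0,1)$. The teacher is $Y=A_*\sigma(sW_*x)$, with $A_*,W_*\in O(n)$ and gain $s>0$. The student has parameters $\theta=(A,W)\in(\mathbb R^{n\times n})^2$ and loss

$$\mathcal L(\theta)=\tfrac12\mathbb E\,|Y-A\sigma(Wx)|^2+\tfrac{\lambda_1}2\|W\|_F^2+\tfrac{\lambda_2}2\|A\|_F^2 .\tag{1}$$

We write $\|\cdot\|$ for the operator norm. For a pair of matrices it means the larger of the two norms. A point is *$\tau$-stable* if the gradient has Frobenius norm at most $\tau$ and the Hessian is at least $-\tau I$. Every local minimum is $0$-stable. A critical point that is not $0$-stable is a *strict saddle*.

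### 2.2 Rescaling

Put $\gamma=\mathbb E[z\sigma(sz)]$ and parametrize the two weight decays by

$$\lambda_1=\lambda\gamma^2/\varepsilon,\qquad\lambda_2=\lambda\varepsilon .\tag{2}$$

Thus $\lambda$ is their overall strength and $\varepsilon$ is their balance. Substitute $W\mapsto\sqrt\varepsilon\,WW_*$ and $A\mapsto(\gamma/\sqrt\varepsilon)A_*A$. Then $\mathcal L/\gamma^2$ becomes

$$L(A,W)=\tfrac12\mathbb E\,|g(x)-Af(Wx)|^2+\tfrac\lambda2\left(\|A\|_F^2+\|W\|_F^2\right),\tag{3}$$

where $f(t)=\sigma(\sqrt\varepsilon\,t)/\sqrt\varepsilon$ and $g(t)=\sigma(st)/\gamma$. The function $g_\perp(t)=g(t)-t$ is odd and satisfies $\mathbb Eg_\perp'(z)=0$. Define

$$b=-\mathbb E\,g'''(z)=-\mathbb E\left[(z^4-3z^2)\,g(z)/z\right].$$

We have $b>0$. Indeed, $g(z)/z$ strictly decreases in $|z|$, while $z^4-3z^2$ has mean zero and the sign of $|z|-\sqrt3$.

### 2.3 Even powers on the orthogonal group

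For even $p\ge4$ and $U\in O(n)$, let $\Phi_p(U)=\sum_{l,k}U_{lk}^p$. Choose an entry with $0<|U_{ji}|<1$. After changing the sign of its row, we may write $U_{ji}=m=\cos\alpha_0$ and $\xi=\sin\alpha_0$, with $0<\alpha_0<\pi/2$. Row $j$ then equals $me_i+\xi u$ for a unit vector $u\perp e_i$. Define

$$\Omega=ue_i^T-e_iu^T,\qquad U(\alpha)=Ue^{\alpha\Omega},\qquad\mathcal D\varphi=\varphi''(0)+\cot\alpha_0\;\varphi'(0).\tag{4}$$

This rotation carries the chosen entry to $1$ at $\alpha=\alpha_0$.

**Proposition 1.** *Let $\varphi(\alpha)=\Phi_p(U(\alpha))$. If $m=\max_{l,k}|U_{lk}|$, or if $m^2\ge1/3$, then $\mathcal D\varphi\ge p\,m^{p-2}\xi^2$.*

*Proof.* Let $\rho=U^Te_j$ and $\Delta=e_je_i^T-Ue_i\rho^T$. Since $\xi\Omega=\rho e_i^T-e_i\rho^T$,

$$\xi U\Omega=\Delta,\qquad\xi^2U\Omega^2+m\Delta=2m\,e_je_i^T-e_j\rho^T-Ue_ie_i^T .$$

Let $\Sigma$ be the sum of the $p$th powers of the other entries in row $j$ and column $i$. Then

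$$\xi^2\mathcal D\varphi=p(p-1)\sum_{l,k}U_{lk}^{p-2}\Delta_{lk}^2-p\Sigma\ \ge\ p(p-1)m^{p-2}\xi^4+p\big((p-1)m^2-1\big)\Sigma,$$

where we kept only row $j$ and column $i$ of the sum. This suffices if $(p-1)m^2\ge1$. Otherwise $m$ is the largest entry, so $\Sigma\le2m^{p-2}\xi^2$. The right side is then at least $p\,m^{p-2}\xi^2\big(p-3+(p-1)m^2\big)$. ∎

By splitting off the entries equal to $\pm1$, we see that every $0$-stable point of $-\Phi_p$ is a signed permutation. For $p=4$ this is the theorem of Jin [15], to whom the use of a rank-two rotation attached to a largest entry should also be credited. We will need the inequality above, which holds at non-critical points too.

### 2.4 An Illustrative Example: The Linear Case

For a linear student and teacher, eqn. (3) becomes

$$L_{\rm lin}(A,V)=\tfrac12\|I-AV\|_F^2+\tfrac\lambda2\left(\|A\|_F^2+\|V\|_F^2\right).$$

Its minimizers are the pairs $\sqrt{1-\lambda}\,(U^T,U)$ with $U\in O(n)$. The following robust version has constants independent of $n$ and $\lambda$.

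**Proposition 2.** *Let $0<\lambda\le\frac12$ and $\|(A,V)\|\le B$. Suppose that $\|\nabla L_{\rm lin}\|\le\delta\lambda$ and $\nabla^2L_{\rm lin}\succeq-\delta I$, where $\delta\le\delta_0(B)$. Then $V^TV$ and $AV$ are both within $C(B)\delta$ of $(1-\lambda)I$ in operator norm.*

*Proof.* Put $N=AV$ and $H=V^TV$. The two gradients are $\nabla_A=\lambda A-(I-N)V^T$ and $\nabla_V=\lambda V-A^T(I-N)$. The combination $A^T\nabla_A-\nabla_VV^T$ gives $A^TA=VV^T+O(\delta)$, and hence $N^TN=H^2+O(\delta)$. Then $V^T\nabla_V$ gives $N^T=H^2+\lambda H+O(\delta)$.

Comparing the last two relations, every eigenvalue $h$ of $H$ satisfies $h^2((h+\lambda)^2-1)=O(\delta)$. So either $h=1-\lambda+O(\delta)$ or $h=O(\sqrt\delta)$.

In the second case there are unit vectors $u,d$ with $|Vu|,|V^Td|,|Ad|=O(\delta^{1/4})$. The second derivative in the direction $(ud^T,du^T)$ is then $-2(1-\lambda)+O(\delta^{1/4})$, contrary to the hypothesis. ∎

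## 3 The critical points of $\mathcal L$

### 3.1 Main Result

**Theorem 1.** *Let $\sigma$ be a sigmoid, and choose the weight decays as in eqn. (2). There are positive thresholds $\varepsilon_0$, independent of $n$, such that the conclusion below holds in each of two cases:*

*(a) $s>0$ and $0<\lambda\le\frac12$ are arbitrary, and $0<\varepsilon\le\varepsilon_0(\sigma,s,\lambda)$;*

*(b) $\sigma$ is the error function, $\varepsilon=s^2\le\varepsilon_0$ with $\varepsilon_0$ an absolute constant, and $\varepsilon/30\le\lambda\le\frac12$.*

*There are $a,w>0$ such that, for every $n$ and every orthogonal teacher, the $0$-stable points of $\mathcal L$ are exactly the $2^nn!$ points*

$$A=a\,A_*P^T,\qquad W=w\,PW_*,\qquad P\text{ a signed permutation matrix}.\tag{5}$$

*These are the global minimizers, and all other critical points are strict saddles. Moreover, there are $c,C>0$ independent of $n$ such that, for $\tau\le cn^{-8}$, every $\tau$-stable point is within Frobenius distance $Cn^2\tau^{1/3}$ of a point (5).*

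**Remark 1.** *In case (a) the teacher may be arbitrarily nonlinear. The first layer is penalized much more heavily than the second, which keeps the student in the nearly linear range of $\sigma$. The student nevertheless finds the teacher's directions exactly.*

**Remark 2.** *In case (b) the minimizer can also fit the teacher's nonlinearity. The best linear map has squared error $(1+o(1))\gamma^2\varepsilon^2/6$ per output as $\varepsilon\to0$. At $\lambda=\varepsilon/30$ the minimizer has squared error $(1+o(1))\gamma^2\varepsilon^2/900$.*

**Remark 3.** *The covariance of $Y$ is a multiple of $A_*A_*^T$. Any invertible $A_*$, including the Gaussian second layer of [1], therefore becomes orthogonal once the targets are whitened.*

The proof is given in the Supplemental Material. It first confines all stable points to a neighborhood of the orbit in Section 2.4, and then eliminates the variables transverse to that orbit. If the largest student–teacher overlap $m$ is bounded away from $1$, we show that the error in Proposition 1 is a small multiple of $m^2$. If an overlap is close to $1$, a reflection symmetry makes the error a small multiple of $1-m^2$.

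### 3.2 Deep networks

The same mechanism works at any depth if each layer has its own nonlinearity. Let $H_k$ be the Hermite polynomial of degree $k$, normalized by $\mathbb EH_k(z)^2=1$. Put

$$f_l(t)=t+\varepsilon H_{2l+1}(t),\qquad Y_\theta(x)=W_{d+1}f_d\big(W_d\cdots f_1(W_1x)\big).$$

**Theorem 2.** *For all $n$ and $d$ there is $\varepsilon_0(n,d)>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\theta_*\in SO(n)^{d+1}$, then every $0$-stable point of $\theta\mapsto\mathbb E|Y_\theta-Y_{\theta_*}|^2$ on $SO(n)^{d+1}$ equals $\theta_*$ up to signed permutations of the hidden units. In particular it has zero loss.*

This result is softer than Theorem 1, since the weights are constrained and the threshold depends on the width.

## 4 Consequences for training

### 4.1 The Fisher at the teacher

Without weight decay, the Hessian of $\mathcal L$ at the teacher is the Fisher information matrix. For $A_*=W_*=I$ its quadratic form is

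$$\sum_{i,j}\mathbb E\left(\dot A_{ij}\,\sigma(sx_j)+\dot W_{ij}\,\sigma'(sx_i)\,x_j\right)^2 .\tag{6}$$

There are no cross terms, because the $(i,j)$ term is odd in $x_j$ and even in every other coordinate. The Fisher is thus a direct sum of copies of two $2\times2$ Gram matrices, one for $i=j$ and one for $i\ne j$. Both are positive definite, since neither $t\sigma'(t)/\sigma(t)$ nor $\sigma'$ is constant. Its smallest eigenvalue is therefore bounded below independently of $n$. This is the orthogonal counterpart of the non-degeneracy found in [1].

### 4.2 Convergence of gradient descent

Perturbed gradient descent [16, Algorithm 2] takes ordinary gradient steps and occasionally adds a small random displacement when the gradient is small.

**Theorem 3.** *Assume the hypotheses of Theorem 1, and fix any initial point $\theta_0$ and any $p\in(0,1)$. Run perturbed gradient descent on $\mathcal L$, with suitable parameters, for $\operatorname{poly}(n,\|\theta_0\|_F,\log(1/p))$ steps. Then switch off the weight decay and run gradient descent with a sufficiently small step size, independent of $n$. With probability at least $1-p$, there is a signed permutation $P$ such that the $k$th iterate of the second stage satisfies*

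$$\big\|\theta_k-(A_*P^T,\,sPW_*)\big\|_F\le C\sqrt n\,e^{-ck},$$

*where $c,C>0$ do not depend on $n$.*

## 5 Conclusions

For square sigmoid networks with orthogonal teachers and suitable weight decay, the nonlinearity removes the degeneracy of the linear network without creating traps, uniformly in the width. This turns the local picture given by the Fisher spectrum into a global guarantee for gradient descent.

Our results concern the population loss, and the polynomial bounds are not optimized. We do not claim that the unregularized loss is free of spurious minima. Nor do we cover a teacher whose first layer is a square Gaussian matrix, as in [1]. We leave both questions open.

---

# Supplemental Material

In Sections 1–4 we work with the loss $L$ of eqn. (3). Constants may depend on $\sigma,s,\lambda$ in case (a), and are absolute in case (b). They never depend on $n$ or $\varepsilon$. For each $k\ge0$,

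$$|g_\perp^{(k)}(t)|\le C_k\,b\,(1+|t|)^3 .$$

This is immediate for fixed $s$. In case (b) it follows from Taylor's theorem, which also gives $b\asymp\varepsilon$. The small parameter of the proof is

$$\delta=\varepsilon+\varepsilon(\varepsilon+b)/\lambda .$$

In both cases it can be made as small as we wish through the choice of $\varepsilon_0$.

We use three standard facts. First, for random diagonal matrices $D,D'$ and a fixed matrix $Z$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E[DZD']\|\le\|Z\|\,\max_j\|D_{jj}\|_{L^2}\,\max_j\|D'_{jj}\|_{L^2}.\tag{S1}$$

Second, for centered smooth vector functions with polynomially bounded derivatives,

$$\mathbb E[\phi(x)\psi(x)^T]=\int_0^1\mathbb E[\nabla\phi(x)\nabla\psi(x_t)^T]\,dt,\tag{S2}$$

where $x_t$ is a standard Gaussian vector with correlation $t$ to $x$. Third, the Schur test bounds the operator norm of a matrix by its largest absolute row or column sum.

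## 1 Bounds on the weights

**Lemma 1.** *There is a constant $B\ge2$ such that $\|\nabla L\|_F\le\varepsilon^4$ implies $\|(A,W)\|\le B$.*

*Proof.* In this proof $C$ is also independent of $\lambda$. Put $\tau=\varepsilon^4$, which we may assume is at most $\lambda$. Let $a_j$ be the columns of $A$ and $w_j$ the rows of $W$. Write

$$h=f(Wx),\quad R=g(x)-Ah,\quad D=\operatorname{diag}f'(Wx),\quad D_*=\operatorname{diag}g'(x),\quad J=ADW,$$

and $\mu_j=\mathbb E[f''(w_j\cdot x)\,a_j\cdot R]$. Gaussian integration by parts gives

$$\begin{aligned}\nabla_AL&=\lambda A-\mathbb E[Rh^T],\\ \nabla_WL&=\lambda W-\mathbb E[DA^TRx^T]=(\lambda-\operatorname{diag}\mu)W-\mathbb E[DA^T(D_*-J)].\end{aligned}\tag{S3}$$

Hence, for every unit vector $u$,

$$\lambda|A^Tu|^2=\mathbb E[(u\cdot R)(u\cdot Ah)]+O(\tau\|A\|),\tag{S4}$$

$$\sum_l(\lambda-\mu_l)(w_l\cdot u)^2=\mathbb E\langle(D_*-J)u,Ju\rangle+O(\tau\|W\|).\tag{S5}$$

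We repeatedly use $\langle X-Y,Y\rangle\le|X|^2/4$. Eqn. (S4) gives $\|A\|\le C/\sqrt\lambda$ and $\|u\cdot R\|_{L^2}\le C$. If all $\mu_j\le\lambda/2$, then eqn. (S5) gives $\|W\|\le C/\sqrt\lambda$.

*Case (a).* Since $|f''|\le C\sqrt\varepsilon$, we have $|\mu_j|\le C\sqrt{\varepsilon/\lambda}\le\lambda/2$ for small $\varepsilon$. This proves the lemma in this case.

*Case (b).* Here $f''(t)=-\varepsilon tf'(t)$. The first expression for $\nabla_WL$ therefore gives

$$\mu_j=-\varepsilon\lambda|w_j|^2+O(\varepsilon\tau|w_j|)\le\lambda/2 .$$

Thus $\|W\|\le C/\sqrt\lambda$, and all errors involving $\tau$ below are $O(\varepsilon^2)$. It remains to remove the factors $1/\sqrt\lambda$.

Put $V=(\mathbb ED)W$, $N=AV$ and $h_\perp=h-Vx$. Separating means from fluctuations shows that the right side of eqn. (S5) is at most $u^T(I-N)u+C\varepsilon^2$.

Let $Q(d)=\mathbb E(u\cdot g-d\cdot h)^2+\lambda|d|^2$ and $Q_0=Q(A^Tu)$. Strong convexity gives $Q_0\le Q(d)+\tau^2/\lambda$ for every $d$. By eqn. (S4),

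$$Q_0=\mathbb E[(u\cdot R)(u\cdot g)]+O(\varepsilon^2)=u^T(I-N)u+O(\varepsilon\sqrt{Q_0}+\varepsilon^2).$$

So $u^T(I-N)u\le1.01\,Q_0+C\varepsilon^2$. Whenever $V^Td=u$, the linear terms in $Q(d)$ cancel, and we obtain

$$\sum_l(\lambda-\mu_l)(w_l\cdot u)^2\le1.03\,\mathbb E(d\cdot h_\perp)^2+2\lambda|d|^2+C\varepsilon^2.\tag{S6}$$

We first bound the rows. For a nonzero row $v_j$ of $V$, put $q=|v_j|^2=|w_j|^2/(1+\varepsilon|w_j|^2)$ and $\rho=\varepsilon q<1$. The arcsine formula for the error function gives $\mathbb Eh_j^2=\arcsin(\rho)/\varepsilon$. With $u=v_j/\sqrt q$ and $d=e_j/\sqrt q$, eqn. (S6) yields

$$\frac{\lambda q}{(1-\rho)^2}\le1.03\Big(\frac{\arcsin\rho}\rho-1\Big)+\frac{2\lambda}q+C\varepsilon^2 .$$

The power series of $\arcsin$ and the bound $\rho(1-\rho)/(1+\rho)\le3-2\sqrt2$ show that

$$1.03\Big(\frac{\arcsin\rho}\rho-1\Big)\le\frac{1.03\,\rho^2}{6(1-\rho^2)}\le\frac{0.03\,\rho}{(1-\rho)^2}\le\frac{0.9\,\lambda q}{(1-\rho)^2},$$

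where the last step uses $\lambda\ge\varepsilon/30$. Hence $q\le C$, and so $|w_j|\le C$.

Now $\|W\|\le2\|V\|$, and the entries of $D-\mathbb ED$ have $L^2$ norm $O(\varepsilon)$. Eqns. (S1) and (S2) give $\|\mathbb Eh_\perp h_\perp^T\|\le C\varepsilon^2\|V\|^2$. Apply eqn. (S6) with $u$ a top right singular vector of $V$ and $d=Vu/\|V\|^2$. Since $|Wu|\ge|Vu|$, we get $\frac\lambda2\|V\|^2\le2\lambda/\|V\|^2+C\varepsilon^2$. Thus $\|W\|\le C$.

Finally, multiply the second line of eqn. (S3) by $W^T$ and apply eqn. (S1) to the fluctuating part. This gives

$$\|N^T-N^TN\|\le C\lambda+C\varepsilon^2(1+\|A\|^2)\le C\lambda .$$

It follows that $\|N\|\le C$, $\|N-N^T\|\le C\lambda$ and $\|(I-N)N^T\|\le C\lambda$. The right side of eqn. (S4) is at most $u^T(I-N)N^Tu+C\varepsilon^2$. Therefore $\|A\|\le C$. ∎

## 2 Separating the linear part

Replace each row $w$ by $v=\mathbb E[f'(w\cdot x)]\,w$. The scalar factor is a smooth function of $\varepsilon|w|^2$ and equals $1$ at zero. On any fixed ball, for small $\varepsilon$, this map has an inverse $w=\omega(|v|^2)v$, where $\omega-1$ and its derivatives are $O(\varepsilon)$. Write

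$$f(w\cdot x)=v\cdot x+r(|v|^2,v\cdot x),\qquad r(q,z)=f(\omega(q)z)-z .$$

The remainder is odd and is orthogonal to all linear functions of $x$. Both $r$ and each of its partial derivatives are bounded by $\varepsilon$ times a polynomial in $|z|$.

Let $q_j=|v_j|^2$, and let $r$ also denote the vector with entries $r(q_j,v_j\cdot x)$. Up to an additive constant,

$$L=L_{\rm lin}(A,V)+\mathcal E(A,V)-T(A,V),$$

where

$$\mathcal E=\tfrac12\mathbb E|Ar|^2+\tfrac\lambda2\sum_j(\omega(q_j)^2-1)q_j,\qquad T=\mathbb E\langle g_\perp(x),Ar\rangle .$$

Both $L_{\rm lin}$ and $\mathcal E$ are exactly invariant under $(A,V)\mapsto(U^TA,VU)$ for $U\in O(n)$.

We say that a matrix-valued map is $O_4(K)$ if the map and its first four derivatives, viewed as multilinear maps in operator norm, are bounded by $CK$.

**Lemma 2.** *On the set $\|(A,V)\|\le2B$,*

$$\nabla\mathcal E=O_4(\varepsilon^2+\lambda\varepsilon),\qquad\nabla T=O_4(\varepsilon b),\qquad\nabla(T-\beta_0T_3)=O_4(\varepsilon^2b),$$

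*where $T_3=\sum_{i,j}A_{ij}V_{ji}^3$ and $\beta_0=\varepsilon b|\sigma'''(0)|/6$. In particular $\nabla(\mathcal E-T)=O_4(\delta\lambda)$.*

*Proof.* Put $\tilde r=2r_q+r_{zz}$, $D_r=\operatorname{diag}r_z$ and $D_g=\operatorname{diag}g_\perp'$. Let $\operatorname{dg}$ denote the diagonal part of a matrix. Integration by parts gives

$$\nabla_AT=\mathbb E[g_\perp r^T],\qquad\nabla_VT=\mathbb E[D_rA^TD_g]+\operatorname{dg}\big(A^T\mathbb E[g_\perp\tilde r^T]\big)V.\tag{S7}$$

Similarly, the gradients of $\frac12\mathbb E|Ar|^2$ are $A\,\mathbb E[rr^T]$ and $\mathbb E[D_rA^TAD_r]V+\operatorname{dg}(A^TA\,\mathbb E[r\tilde r^T])V$.

By eqn. (S2), every expectation here is an average of expressions of the form (S1). Their diagonal entries are $O(\varepsilon)$ in $L^2$ for the student and $O(b)$ for the teacher. Differentiating in a direction $\dot V$ of operator norm at most one has two possible effects. It either replaces a factor $V$ by $\dot V$, or replaces a diagonal entry $\phi(q_j,v_j\cdot x)$ by $2\phi_q\,v_j\cdot\dot v_j+\phi_z\,\dot v_j\cdot x$. Since $|\dot v_j|\le1$, the $L^2$ bounds persist under repeated differentiation. Derivatives in $A$ only replace factors of $A$.

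The gradient of the remaining term of $\mathcal E$ multiplies $v_j$ by a function of $q_j$ that is $O(\lambda\varepsilon)$, together with its derivatives. This proves the first two bounds.

For the third, write $r=(\omega-1)z+\varepsilon\sigma'''(0)z^3/6+r_2$. The function $r_2$ satisfies the same bounds as $r$, with $\varepsilon^2$ in place of $\varepsilon$. The linear term contributes nothing to $T$, and $\mathbb E[(v\cdot x)^3g_\perp(x_i)]=-bv_i^3$. Now apply the preceding argument to $r_2$. ∎

The same proof, applied to eqn. (S3), shows that the gradients of $L$ and $\mathcal L$, with or without weight decay, are $O_4(1)$ on operator-norm balls. The constants may depend on the fixed parameters but not on $n$.

The eigenvalues of a linear map are bounded by any of its induced norms. So an $O_4(K)$ bound on a gradient also bounds the eigenvalues of the Hessian by $CK$. It likewise bounds the eigenvalues of the difference of the Hessians at $\theta$ and $\theta'$ by $CK\|\theta-\theta'\|$.

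We also need entrywise information. We have

$$T=\sum_{i,j}A_{ij}\,\nu(q_j,V_{ji}),\qquad\nu(q,t)=\mathbb E[r(q,z')g_\perp(z)],$$

where $(z',z)$ is a centered Gaussian pair with variances $q,1$ and covariance $t$. Differentiation in the covariance gives $\partial_t^k\nu=\mathbb E[\partial_z^kr\cdot g_\perp^{(k)}]$. Hence $\nu$ and its first two $t$-derivatives vanish at $t=0$, and

$$\nu_{ttt}(q,0)=6\beta_0(1+O(\varepsilon)),\qquad|\partial_q\nu_{ttt}(q,0)|\le C\varepsilon b,\qquad|\nu_{tttt}|\le C\varepsilon^2b.\tag{S8}$$

In particular $|\nu|\le C\varepsilon b|t|^3$ and $|\nu_t|\le C\varepsilon b\,t^2$. The bound $C\varepsilon b|t|^3$ also holds with $\tilde r$ in place of $r$, because $\tilde r$ is odd and $\mathbb Eg_\perp'=0$.

## 3 Reduction to the orthogonal group

Use the polar decomposition to introduce the coordinates

$$V=SU,\qquad A=U^T(I-Z)S^{-1},\qquad y=(Z,S),$$

where $S$ is symmetric positive definite, $U\in O(n)$, and $Z$ is arbitrary. By rotation invariance,

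$$L=L_0(y)-T(y,U),\qquad L_0=L_{\rm lin}+\mathcal E .$$

Put $v_0=\sqrt{1-\lambda}$, $y_0=(\lambda I,v_0I)$ and $G(y,U)=(\nabla_ZL,\lambda^{-1}\nabla_SL)$.

**Lemma 3.** *There is a constant $\varrho>0$ such that, for small $\delta$ and each $U\in O(n)$, the equation $G(y,U)=0$ has exactly one solution $y(U)$ in the ball $\|y-y_0\|\le\varrho$. Furthermore:*

1. *On this ball, $\|y-y(U)\|\le C\|G(y,U)\|$. The map $U\mapsto y(U)$ is $C$-Lipschitz.*
2. *Along any curve $Ue^{\alpha\Omega}$ with $\Omega$ antisymmetric and $\|\Omega\|\le1$, the function $y-y_0$ and its first three derivatives are $O(\delta)$.*
3. *For signed permutations $P,P'$, we have $y(PUP')=Py(U)P^T$.*
4. *There is a pair $\bar y=y_0+O(\delta)$ of scalar matrices such that $\|y(U)-\bar y\|\le C\delta\max_{l,k}|U_{lk}|$.*

*Proof.* In these coordinates $L_{\rm lin}=\frac12\|Z\|_F^2+\frac\lambda2\big(\|(I-Z)S^{-1}\|_F^2+\|S\|_F^2\big)$. Its contribution to $G$ is

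$$G_0(y)=\Big(Z-\lambda(I-Z)S^{-2},\ \ S-\operatorname{sym}\big(S^{-1}(I-Z)^T(I-Z)S^{-2}\big)\Big).$$

This map is $O_4(1)$ near $y_0$ and vanishes at $y_0$. Its derivative there is

$$\Lambda(\dot Z,\dot S)=\big(v_0^{-2}\dot Z+2\lambda v_0^{-1}\dot S,\ \ 2v_0^{-1}\operatorname{sym}\dot Z+4\dot S\big).$$

On the symmetric components, $\Lambda$ is a scalar $2\times2$ system of determinant $4$. On the antisymmetric part of $\dot Z$ it is multiplication by $v_0^{-2}$. So $\Lambda^{-1}$ is bounded by an absolute constant.

By Lemma 2, $G=G_0+O_4(\delta)$. This holds on the convex set $\|U\|\le1$, if $T(y,U)$ is defined there by the same formula. For small $\varrho$ and then small $\delta$, the map $y\mapsto y-\Lambda^{-1}G(y,U)$ is therefore a $\frac12$-contraction of the ball. This gives existence, uniqueness and item 1.

Item 2 follows by differentiating $G=0$ repeatedly. Apart from the term containing the highest derivative of $y$, every term contains either a lower derivative of $y$ or a derivative of $G-G_0$. Item 3 follows from uniqueness, since $L(PyP^T,PUP')=L(y,U)$.

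For item 4, let $\bar y$ solve the same equation with $T$ omitted. By uniqueness it commutes with all signed permutations, so it is scalar. At $(\bar y,U)$ we have $A=\bar aU^T$ and $V=\bar vU$, with $\bar a,\bar v=v_0+O(\delta)$.

Let $m=\max|U_{lk}|$. In eqn. (S7), the entries of $(\nabla_AT)^T$ and of the first term of $\nabla_VT$ are at most $C\varepsilon b|U_{lk}|^3$ in absolute value. The diagonal factor in the second term is $O(\varepsilon bm^2)$. The row and column sums of $|U_{lk}|^3$ are at most $m$, so the Schur test gives $\|\nabla T\|\le C\varepsilon bm$. Hence $\|G(\bar y,U)\|\le C\delta m$, and item 1 applies. ∎

## 4 Directions of escape

We use the curve $U(\alpha)$ and the operator $\mathcal D$ of eqn. (4), with $\varphi(\alpha)=\Phi_4(U(\alpha))$. Both $\Omega$ and $\Omega^2$ have nuclear norm $2$.

**Lemma 4.** *Suppose that the chosen entry $m$ is the largest entry of $U$ in absolute value, and that $m\le0.9$. Hold $y=y(U)$ fixed. Then $\mathcal D\,L(y,U(\cdot))\le-c\varepsilon b\,m^2$.*

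*Proof.* By Lemma 3(4), we can write $V=\bar vX$ and $A^T=\bar a\tilde X$ with

$$\|X-U\|+\|\tilde X-U\|\le C\delta m,\qquad q_l=\bar v^2+O(\delta m).$$

Put $\beta=\bar a\bar v^3\nu_{ttt}(\bar v^2,0)/6\asymp\varepsilon b$ and $\psi_l(t)=\bar a\,\nu(q_l,\bar vt)/\beta$. By eqn. (S8), $\psi_l(t)-t^3$ vanishes to second order at zero, and its third derivative is $O(\delta m)$ for $|t|\le2m$ in its domain. Write $\psi(X)$ for the matrix with entries $\psi_l(X_{lk})$.

Along the curve, $X$ and $\tilde X$ are multiplied on the right by $e^{\alpha\Omega}$, and the $q_l$ are constant. At $\alpha=0$, with $\circ$ denoting the entrywise product,

$$\begin{aligned}T'/\beta={}&\langle\psi(X),\tilde X\Omega\rangle+\langle\tilde X\circ\psi'(X),X\Omega\rangle,\\ T''/\beta={}&\langle\psi(X),\tilde X\Omega^2\rangle+\langle\tilde X\circ\psi'(X),X\Omega^2\rangle\\&+2\langle\psi'(X),(\tilde X\Omega)\circ(X\Omega)\rangle+\langle\tilde X\circ\psi''(X),(X\Omega)\circ(X\Omega)\rangle .\end{aligned}$$

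If $X=\tilde X=U$ and $\psi_l(t)=t^3$, these expressions equal $\varphi'(0)$ and $\varphi''(0)$. We claim that this replacement changes them by $O(\delta m^2)$.

In the last two terms, the coefficients $\psi'(X)$ and $\tilde X\circ\psi''(X)$ have entries $O(m^2)$, which change by $O(\delta m^2)$. The factors $X\Omega$ and $\tilde X\Omega$ have Frobenius norm $O(1)$ and change by $O(\delta m)$ in that norm. The claim holds for these terms.

For the other terms, put

$$E_{lk}=|X_{lk}-U_{lk}|+|\tilde X_{lk}-U_{lk}|,\qquad K_{lk}=|X_{lk}|+|\tilde X_{lk}|+|U_{lk}|\le Cm .$$

The rows and columns of $E$ have Euclidean norm $O(\delta m)$, and those of $K$ have norm $O(1)$. The entries of $\psi(X)-U^{\circ3}$ and of $\tilde X\circ\psi'(X)-3U^{\circ3}$ are bounded by $Cm(E_{lk}K_{lk}+\delta mK_{lk}^2)$. By Cauchy–Schwarz and the Schur test, both matrices have operator norm $O(\delta m^2)$.

Also $\|U^{\circ3}\|\le m$. For $k=1,2$, the factors $X\Omega^k$ and $\tilde X\Omega^k$ have nuclear norm $O(1)$ and change by $O(\delta m)$ in nuclear norm. Duality between the operator and nuclear norms proves the claim.

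Finally, $\cot\alpha_0\le3$ and $\xi^2\ge0.19$. Proposition 1 gives $\mathcal DT\ge\beta(0.76-C\delta)m^2$, and $L_0$ is constant along the curve. ∎

**Lemma 5.** *Suppose that the chosen entry satisfies $0.8\le m<1$, and let $F(\alpha)=L\big(y(U(\alpha)),U(\alpha)\big)$. Then $\mathcal DF\le-c\varepsilon b\,\xi^2$.*

*Proof.* Since $\nabla_yL=0$ along this curve,

$$F'=\langle\nabla_AT,\Omega A\rangle-\langle\nabla_VT,V\Omega\rangle .$$

By Lemma 3(2), $(A,V)=v_0(U(\alpha)^T,U(\alpha))+O(\delta)$, with the same bound on three derivatives. By Lemma 2, $\nabla T=\beta_0\nabla T_3+O_4(\varepsilon^2b)$. As $\Omega$ has nuclear norm $2$, the function $\chi=F+\beta_0v_0^4\varphi$ satisfies

$$|\chi^{(k)}|\le C\delta\varepsilon b,\qquad1\le k\le4 .$$

Let $P_k=I-2e_ke_k^T$. The matrix $U(\alpha_0)$ maps $e_i$ to $e_j$, and $P_i\Omega P_i=-\Omega$. Hence $P_jU(\alpha_0+t)P_i=U(\alpha_0-t)$. By Lemma 3(3), the function $\tilde\chi(t)=\chi(\alpha_0-t)$ is even. Taylor's theorem now gives

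$$\mathcal D\chi=\tilde\chi''(\alpha_0)-\cot\alpha_0\,\tilde\chi'(\alpha_0)=\tilde\chi''(0)(1-\alpha_0\cot\alpha_0)+O(\delta\varepsilon b\,\alpha_0^2)=O(\delta\varepsilon b\,\xi^2).$$

Proposition 1 gives $\mathcal D\varphi\ge2\xi^2$, and the lemma follows. ∎

## 5 Proof of Theorem 1

The substitution in Section 2.2 changes derivatives and distances by factors independent of $n$, so it suffices to treat $L$. Let $\theta$ be $\tau$-stable with $\tau\le\varepsilon^4$.

By Lemma 1 the weights are bounded. The change of variables $W\mapsto V$ acts row by row with bounded derivatives, so $\theta$ is $C\tau$-stable in the variables $(A,V)$. By Lemma 2, Proposition 2 applies with $C\delta$ in place of $\delta$. Therefore $\theta$ has coordinates $(y,U)$ with $\|y-y_0\|\le C\delta\le\varrho$.

From now on, constants may depend on all parameters except $n$. Let $\theta(U)$ be the point with coordinates $(y(U),U)$. By Lemma 3(1), $\|\theta-\theta(U)\|\le C\tau$. So $\theta(U)$ is $C\sqrt n\,\tau$-stable.

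*Large entries.* Consider any entry with $0.8\le|U_{ji}|<1$. The curve in Lemma 5 has velocity and acceleration of Frobenius norm $O(\sqrt n)$. Stability therefore gives $\mathcal DF\ge-Cn^{3/2}\tau/\xi$. Comparing with Lemma 5,

$$\sqrt{1-U_{ji}^2}\le C\sqrt n\,\tau^{1/3}.$$

The entries of absolute value at least $0.8$ lie in distinct rows and columns. Round them all to $\pm1$, set the other entries of their rows and columns to zero, and replace the remaining block by its orthogonal polar factor. For $\tau\le cn^{-8}$, this produces $U'\in O(n)$ with $\|U-U'\|\le Cn\tau^{1/3}$.

Up to signed permutations, $U'=I_k\oplus U''$, where all entries of $U''$ are at most $0.9$ in absolute value. The point $\theta(U')$ is $Cn^{3/2}\tau^{1/3}$-stable.

*The remaining block.* Lemma 3(3), with $P=P'=(-I_k)\oplus I_{n-k}$, shows that $y(U')$ is block diagonal. On block-diagonal parameters, $L$ is the sum of the losses of widths $k$ and $n-k$. So if $k<n$, the second block is the point $\theta(U'')$ for width $n-k$, and it is $Cn^{3/2}\tau^{1/3}$-stable.

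The largest entry of $U''$ satisfies $m^2\ge1/n$. The curve in Lemma 4 has velocity and acceleration of Frobenius norm $O(1)$. That lemma therefore gives $1/n\le Cn^{3/2}\tau^{1/3}$, which is false for $\tau\le cn^{-8}$ with $c$ small.

Hence $k=n$. So $U'$ is a signed permutation $P$, and $\|\theta-\theta(P)\|_F\le Cn^2\tau^{1/3}$. For $\tau=0$ we get $\theta=\theta(P)$.

By Lemma 3(3), $y(I)$ is a pair of scalar matrices. Its two scalars solve the equation for width one, so they do not depend on $n$. Thus $\theta(P)$ has the form (5). The loss is coercive, so it has a global minimizer, which must be one of these points. By symmetry they all are. ∎

To verify Remark 2, take $\lambda=\varepsilon/30$ in case (b). The equation $\nabla_ZL=0$ reads $Z=\lambda(I-Z)S^{-2}+O(\delta\lambda)$, so the linear residual is $Z=\lambda(1+O(\varepsilon))I$. At $\theta(I)$, the $i$th coordinates of $g_\perp$ and $Ar$ both equal $-\varepsilon(x_i^3-3x_i)/6+O(\varepsilon^2)$ in $L^2$. The two error formulas follow.

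## 6 Proof of Theorem 2

Put $\Pi_l=W_l\cdots W_1$, and let $\Pi_l^*$ be the same product for the teacher. Use the coordinates $U_l=\Pi_l\Pi_l^{*T}$ for $l\le d$ and $Q=\Pi_{d+1}^{*T}\Pi_{d+1}$. The output is a polynomial in $\varepsilon$:

$$Y_\theta(x)=\Pi_{d+1}\Big(x+\varepsilon\sum_{l\le d}\Pi_l^TH_{2l+1}(\Pi_lx)\Big)+O(\varepsilon^2).$$

Hermite polynomials of different degrees are orthogonal, and $\mathbb E[H_k(u\cdot x)H_k(u'\cdot x)]=(u\cdot u')^k$ for unit vectors. The loss is therefore

$$\|Q-I\|_F^2+\varepsilon^2\Psi(Q,U,\varepsilon),\qquad\Psi(I,U,0)=2\sum_{l\le d}\big(n-\Phi_{2l+2}(U_l)\big),$$

where $\Psi$ is smooth in all of its arguments and in the teacher.

Suppose the theorem fails along a sequence $\varepsilon\to0$. By compactness, we may assume that the teachers and the offending stable points converge.

The limit of $Q$ is a $0$-stable point of $-\operatorname{tr}Q$ on $SO(n)$. A critical $Q$ is symmetric, and its $(-1)$-eigenspace has even dimension. Rotating a plane in that eigenspace would increase the trace at second order. So the limit is $I$.

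At fixed $Q$, stability gives $\nabla_U\Psi=0$ and $\nabla_U^2\Psi\succeq0$. These conditions pass to the limit. By Proposition 1, each $U_l$ tends to a signed permutation, which we may take to be $I$ after relabeling the hidden units.

For antisymmetric $\Omega$ we have $\Phi_p(e^\Omega)=n-\frac p2\|\Omega\|_F^2+O(\|\Omega\|_F^3)$. Consider a small fixed ball around $(I,\dots,I)$ in exponential coordinates. On it, the Hessian of the loss has $QQ$ block at least $cI$, $UU$ block at least $c\varepsilon^2I$, and mixed block $O(\varepsilon^2)$. For small $\varepsilon$ the loss is strictly convex on this ball. Its only critical point there is the teacher, a contradiction. ∎

## 7 Proof of Theorem 3

**Lemma 6.** *The gradient flow of $\ell(a,w)=\frac12\mathbb E(a\sigma(wz)-\sigma(sz))^2$ converges to $(1,s)$ from every point with $a,w>0$.*

*Proof.* On the two positive half-axes, the flow points strictly into the quadrant. Near the origin, $\dot a+\dot w=\gamma(a+w)+O((a+w)^3)>0$. So the trajectory stays in the quadrant and away from the origin.

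Let $\kappa(t)=t\sigma'(t)/\sigma(t)\in(0,1]$, $\rho(z)=\sigma(sz)/\sigma(wz)$ and $N(w)=\mathbb E\sigma(wz)^2$. Let $\mathbb E_w$ denote expectation with the extra weight $\sigma(wz)^2/N(w)$, and put $\bar\kappa(w)=\mathbb E_w\kappa(wz)$. The flow satisfies

$$\dot a=N\,\mathbb E_w[\rho-a],\qquad w\dot w-\bar\kappa\,a\dot a=aN\operatorname{Cov}_w\big(\rho(z),\kappa(wz)\big).$$

We have $z\,\partial_z\log\rho=\kappa(sz)-\kappa(wz)$. So for $w\ne s$, both functions in the covariance are strictly monotone in $|z|$, and the covariance has the sign of $s-w$. In particular, $(1,s)$ is the only critical point in the quadrant other than the origin.

It remains to show that the trajectory is bounded. The derivative of

$$\mathcal H=\int_s^w\frac{u\,du}{\bar\kappa(u)}-\frac{a^2}2$$

along the flow has the sign of $s-w$. Whenever $w\ge s$, the value of $a$ is bounded, because $\ell$ does not increase and $N(w)\ge N(s)$. Hence $\mathcal H$ is uniformly bounded at the start of each excursion away from $w=s$. During an excursion with $w>s$, $\mathcal H$ decreases, which bounds $w$. During one with $w<s$, $\mathcal H$ increases, which bounds $a$. Every limit point of a bounded gradient trajectory is critical, and the lemma follows. ∎

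*First stage.* We use [16, Theorem 3]. Suppose that a function on $\mathbb R^D$ has $K_1$-Lipschitz gradient and $K_2$-Lipschitz Hessian, that its initial suboptimality is at most $\Delta$, and that $\epsilon\le K_1^2/K_2$. With probability at least $1-p$, perturbed gradient descent returns a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{K_2\epsilon}\,I$. It uses

$$O\big(K_1\Delta\,\epsilon^{-2}\log^4(DK_1\Delta/(\epsilon^2p))\big)$$

steps.

Outside a Frobenius ball of radius $\operatorname{poly}(n,\|\theta_0\|_F)$, the weight-decay term alone exceeds $\mathcal L(\theta_0)+1$. Multiply the data term by a smooth nonnegative cutoff that equals one near this ball and is supported in a ball of twice the radius. The modified function has polynomially bounded constants, which we take to satisfy $K_1\ge K_2\ge1$.

Gradient steps do not increase the value, and a perturbation increases it by less than one. The algorithm perturbs again only after the value has fallen below its level before the previous perturbation. The iterates therefore stay in the ball, where the cutoff has no effect.

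Take $\epsilon=\tau^2/K_2$ with $\tau=c'n^{-8}$. By Theorem 1, if $c'$ is small enough, the output lies within any prescribed constant Frobenius distance of a point (5).

*Second stage.* By symmetry, assume $A_*=W_*=P=I$. By eqn. (6) and the remarks following Lemma 2, the unregularized Hessian lies between $c_1I$ and $C_1I$ on an operator-norm ball of radius $\varrho_1$ about $(I,sI)$. None of these constants depends on $n$.

Gradient descent started at $(aI,wI)$ stays among the scalar matrices, by symmetry, and coincides there with gradient descent for $\ell$. By Lemma 6 and the convergence of Euler's method, there is a time $t_0$ with the following property. For every small step size $\eta$, these scalar iterates stay bounded and are within $\varrho_1/2$ of $(1,s)$ after $\lceil t_0/\eta\rceil$ steps. From then on they converge geometrically.

Up to that time, the Frobenius distance between the actual iterates and the scalar iterates grows by a factor of at most $e^{C(t_0+1)}$, because the Hessian is bounded independently of $n$ on operator-norm balls. Choose the accuracy of the first stage so that this distance stays below $\varrho_1/2$.

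Both sequences then lie in the convex ball of radius $\varrho_1$, where a gradient step contracts Frobenius distances by the factor $1-\eta c_1$. By induction they remain there, and their distance decays geometrically. The scalar iterates are at Frobenius distance $O(\sqrt n\,e^{-ck})$ from the teacher, which completes the proof. ∎
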